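# Inaccuracy in Secant Methods: Local Improvement without Summable Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The local improvement theorem of Dennis and Walker applies to a quasi-Newton method only while the sum of the errors in its updates stays small. We relax this restriction for secant methods near a nonsingular solution $x_*$ of $F(x)=0$.

Consider a least-change method with a good initial point and matrix, small relative errors $\epsilon_F$ in $F$, small update errors $m$, and sufficiently accurate arithmetic. Unless the limiting accuracy is reached first, q-linear improvement lasts for at least a constant times $1/(m+\epsilon_F^2)$ steps. If the errors in $F$ have a nondegenerate random part that dominates the other errors, then with high probability it lasts exponentially longer.

For Broyden's method in backward stable arithmetic, we remove the limit on the number of steps and allow any nonsingular initial matrix. Suppose that $\epsilon_F$ times the condition number of $F'(x_*)$ is below $1/100$, that $x_*\neq0$ or the arithmetic is exact, and that the initial point is close enough. Then a tiny perturbation of each function value ensures r-linear improvement down to the limiting accuracy. This holds surely for an explicit perturbation and with high probability for a random one. Two-dimensional examples show that the unperturbed method can break down under arbitrarily small relative errors.

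**Key words:** quasi-Newton methods, Broyden's method, local improvement, floating-point errors, noise, limiting accuracy.

## 1. Introduction

A secant method remembers its mistakes, because every inaccurate function value is built into the approximate Jacobian. This paper asks whether these mistakes must accumulate. The answer decides whether residuals of a fixed modest relative accuracy suffice to solve a nonlinear system to arbitrarily high accuracy.

Dennis and Walker (1983) gave the local improvement analysis from which we start. In a sequel (1985), they studied which perturbations of the secant equation preserve local linear convergence of the sparse Broyden method, and they adapted that equation to noisy data. Tisseur (2001), Kelley (2022), and Brisebarre, Carrino, Mary and Riccietti (2026) obtained rates and limiting accuracies for Newton-like iterations in finite precision. These analyses start from a bound on the Jacobian error at each step, which for a method with memory is the thing to be proved. For strongly convex minimization, Xie, Byrd and Nocedal (2020) and Shi, Xie, Byrd and Nocedal (2022) protect BFGS from noise by lengthening the differencing interval. Lin, Ye and Zhang (2021) give explicit rates for Broyden's method with exact data and a good initial matrix. Moré and Trangenstein (1976) allow poor initial matrices for linear equations, and Griewank (1986) does so with a line search, both with exact data. Here the errors persist, full steps are taken, and $F$ is evaluated once per step.

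**Problem.** For a given $F:\Omega\subseteq\mathbb R^n\to\mathbb R^n$, solve
$$F(x_*)=0. \tag{1.1}$$

We write $|\cdot|$ for the Euclidean norm and its operator norm, $\|\cdot\|$ for the Frobenius norm, and $K(B)=|B||B^{-1}|$.

**The standard hypothesis.** The set $\Omega$ is an open convex neighborhood of a solution $x_*$, the map $F$ is differentiable on $\Omega$, and $A=F'(x_*)$ is nonsingular. For some $\gamma\ge0$ and $p\in(0,1]$, one has $|F'(x)-A|\le\gamma|x-x_*|^p$ on $\Omega$.

We assume this throughout. By the mean value inequality,
$$|F(x)-A(x-x_*)|\le\gamma|x-x_*|^{1+p}. \tag{1.2}$$

Let $x_k$ and $B_k$ be the computed iterates and approximate Jacobians, and put $e_k=x_k-x_*$. Let $N_k$ be the error in evaluating $F(x_k)$, and let $\epsilon_A$ be the unit roundoff. For updates of bounded deterioration about $A$, Theorem 2.5 of Dennis and Walker (1983) says that, given a good start and small constants $\epsilon_F$ and $r_A$,
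$$|e_{k+1}|\le r|e_k|\quad\text{and}\quad|B_k-A|\le\delta \tag{1.3}$$
until one of three conditions fails:

- (i) $\epsilon_A|x_*|\le r_A|e_k|$;
- (ii) $|N_k|\le\epsilon_F|F(x_k)|$;
- (iii) the sum of the norms of all errors made so far in the updates is below a fixed small bound.

Conditions (i) and (ii) describe the accuracy that the arithmetic and the data permit. Condition (iii) is a time limit. Noise can contribute an error of order $\epsilon_F$ to every secant update, and rounding can contribute a further amount $m$. The theorem then guarantees only on the order of $1/(m+\epsilon_F)$ steps.

Our purpose is to keep (i) and (ii) and dispense with (iii).

In Section 2 we treat a class of least-change updates. A classical identity extends the guarantee to $L=c/(m+\epsilon_F^2)$ steps. The new point is that sufficiently random noise makes the updates correct themselves. Then (1.3) persists for on the order of $e^L$ steps, and $B_k$ is driven toward $A$ (Theorem 2.4).

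In Section 3 we treat Broyden's method. We remove both the time limit and the requirement that $B_0$ be near $A$. The price is r-linear rather than q-linear improvement, and a tiny perturbation of the function values (Theorem 3.3 and Corollary 3.4).

Section 4 shows that the orders in Theorem 2.4(a) and (b) are optimal, and that the perturbation cannot be omitted. Drift of estimates, and its cure by excitation, are familiar in adaptive control; see Anderson (1985) and Tsakalis (1997). In our setting the iteration chooses its own directions, so the excitation has to be proved.

## 2. Local Improvement Analysis

We use the model of Dennis and Walker, with the dependence of the update $U$ on the computed data made explicit.

**Iteration 2.1.** Starting from $x_0$ and $B_0$, for $k=0,1,\dots$:

- (2.1.i) Obtain $F_k=F(x_k)+N_k$.
- (2.1.ii) If $k>0$, set $y_{k-1}=F_k-F_{k-1}$ and $B_k=U(B_{k-1},s_{k-1},y_{k-1})+M_k$.
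- (2.1.iii) Obtain $s_k=-(B_k+\Delta_k)^{-1}F_k$.
- (2.1.iv) Obtain $x_{k+1}=(I+\Gamma_k)(x_k+s_k)$, where $|\Gamma_k|\le\epsilon_A$.

Let $T$ be the first $k$ at which $x_k=x_*$ or one of (i), (ii) fails. Put $T=\infty$ if there is no such $k$.

Each error may depend arbitrarily on everything that precedes it. When the errors are random, $\mathcal F_k$ denotes the history up to and including $x_k$, before $N_k$ is drawn. When $F(x_k)\ne0$, we measure the randomness of the noise by
$$\psi_k(h)=\sup_{|g|=1,\ \alpha\in\mathbb R}P\big(|g^TN_k-\alpha|\le h|F(x_k)|\ \big|\ \mathcal F_k\big).$$
We never assume that errors are independent or have mean zero.

Bounded deterioration alone cannot prevent accumulation, as the rule $U(B,s,y)=B$ shows. We therefore retain a negative term that bounded deterioration discards. Write
$$t=|(B-A)s|/|s|,\qquad \eta=|y-As|/|s|.$$

**The least-change hypothesis.** There are an affine space of matrices $\mathcal A\ni A$, a constant $b\ge1$, and a $b$-Lipschitz function $V$ on a neighborhood of $A$ in $\mathcal A$, with $V(A)=0$ and $V(B)\ge|B-A|$, for which the following holds. If $B\in\mathcal A$, $s\ne0$, and $|B-A|$, $\eta$ and $|y'-As|/|s|$ are at most $1/b$, then $B_+=U(B,s,y)\in\mathcal A$ and
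$$U(B,s,Bs)=B,\qquad |U(B,s,y)-U(B,s,y')|\le b|y-y'|/|s|, \tag{2.2}$$
$$V(B_+)^2\le V(B)^2-t^2/b+b\eta^2. \tag{2.3}$$

The following updates qualify. In each case (2.2) follows from the formula, which is smooth and unchanged by a common scaling of $s$ and $y$.

*Broyden's update.* For $B_+=B+(y-Bs)s^T/|s|^2$, take $V(B)=\|B-A\|$ and use the classical Pythagorean identity (see Broyden, Dennis and Moré (1973))
$$\|B_+-A\|^2=\|B-A\|^2-t^2+\eta^2. \tag{2.4}$$

*Broyden's second update.* Apply (2.4) to $(B^{-1},A^{-1},y,s)$, and take for $V$ a multiple of $\|B^{-1}-A^{-1}\|$. Then (2.3) follows from $(B^{-1}-A^{-1})y=-B^{-1}(B-A)s+O(\eta|s|)$.

*PSB, for symmetric $A$.* Let $\mathcal A$ be the symmetric matrices. With $z=y-Bs$, this update is the case $v=s$ of
$$B_+=B+\frac{zv^T+vz^T}{v^Ts}-\frac{z^Ts}{(v^Ts)^2}vv^T.$$
It satisfies $B_+s=y$ and leaves the compression of $B$ to $s^\perp$ unchanged. Hence $\|B_+-A\|^2\le\|B-A\|^2-t^2+2\eta^2$.

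*DFP and BFGS, for symmetric positive definite $A$.* By invariance we may take $A=I$. These updates are the cases $v=y$ and $v=\frac12[y+(y^Ts/s^TBs)^{1/2}Bs]$ of the same formula. Both $|v-s|$ and $|z|$ are $O(t+\eta)|s|$, so $B_+$ differs from the PSB matrix by $O((t+\eta)^2)$. This changes $\|B_+-A\|^2$ by $O((\|B-A\|+\eta)(t+\eta)^2)$, which gives (2.3) for large $b$.

In the rest of this section the least-change hypothesis holds, every $B_k$ lies in $\mathcal A$, and
$$|M_k|\le m,\qquad |B_k^{-1}\Delta_k|\le\mu,\qquad \epsilon_A\le\epsilon_F,\qquad \epsilon_F>0. \tag{2.5}$$
Let $V_k=V(B_k)$, and let $t_k,\eta_k$ be the values of $t,\eta$ at $(B_k,s_k,y_k)$. Put
$$a_k=\epsilon_A|x_*|/|e_k|,\qquad h_k=|e_k|^p+a_k.$$
The letter $C$ denotes constants that may change from line to line. In the two lemmas that follow, they depend only on $F$ and $U$.

**Lemma 2.2.** *There is $\delta_1\in(0,1]$ with the following property. Suppose that $|e_0|,\epsilon_F,\mu,m,r_A\le\delta_1$. Call $k$ regular if $k<T$ and $V_0,\dots,V_k\le\delta_1$. For regular $k$, the point $x_{k+1}$ is well defined and*
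$$|e_{k+1}-e_k-s_k|+|B_ks_k+Ae_k+N_k|\le C(\epsilon_A+\mu+h_k)|e_k|, \tag{2.6}$$
$$|e_{k+1}|+|e_k+s_k|\le C(t_k+\epsilon_F+\mu+h_k)|e_k|\le\tfrac12|e_k|. \tag{2.7}$$
*If also $k+1<T$, then $\eta_k\le C(\epsilon_F+h_k)$, the matrix $B_{k+1}$ is well defined, and for every $v>0$,*
$$V_{k+1}^2\le V_k^2-t_k^2/b+C(\epsilon_F^2+h_k^2+m^2+mV_k), \tag{2.8}$$
$$V_{k+1}\le\max\{V_k,v\}+C(m+\epsilon_F^2/v+h_k). \tag{2.9}$$

**Proof.** By induction, $|e_k|\le\delta_1$. For small $\delta_1$, the inverses of $B_k$ and $B_k+\Delta_k$ are uniformly bounded, so $|s_k|\le C|e_k|$. Now (2.6) follows from (1.2) and
$$e_{k+1}-e_k-s_k=\Gamma_k(x_*+e_k+s_k),\qquad B_ks_k+Ae_k+N_k=-\Delta_ks_k-[F(x_k)-Ae_k].$$
Next,
$$A(e_k+s_k)=(B_ks_k+Ae_k+N_k)-(B_k-A)s_k-N_k.$$
This gives (2.7), because $t_k\le\delta_1$ and $h_k\le\delta_1^p+\delta_1$. In particular $|s_k|\ge|e_k|/2$. The bound on $\eta_k$ follows from
$$y_k-As_k=(F_{k+1}-Ae_{k+1})-(F_k-Ae_k)+A(e_{k+1}-e_k-s_k).$$
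By (2.3), $V_{k+1}\le(V_k^2-t_k^2/b+b\eta_k^2)^{1/2}+bm$. Squaring gives (2.8). The inequality $(W^2+x)^{1/2}\le W+x/(2W)$, with $W=\max\{V_k,v\}$ and $x=C\epsilon_F^2$, gives (2.9). ∎

By (2.7), the two parts of $h_j$ vary geometrically. Thus, for regular $k$ and $l\le k$,
$$\sum_{j=l}^kh_j\le C2^{-pl}|e_0|^p+2a_k,\qquad a_k\le r_A. \tag{2.10}$$

The second lemma is the source of self-correction. It says that an error in the matrix cannot reliably stay hidden from three consecutive steps.

**Lemma 2.3.** *In the setting of Lemma 2.2, let $\theta\in(0,1)$ and suppose that $\psi_k(\theta\epsilon_F)\le1-\theta$ for all $k$. There is $\xi\in(0,1)$, depending only on $F,U,\theta$, such that the following holds if $\epsilon_A+\mu+m\le\xi\epsilon_F$. For $k\ge1$, let $Q_k$ be the event that $k+1$ is regular, $V_{k-1}\ge\epsilon_F/\xi$, and*
$$t_j^2\le\xi\epsilon_FV_{k-1},\qquad h_j\le\xi\epsilon_F\qquad(j=k-1,k,k+1).$$
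*Then $P(Q_k\mid\mathcal F_k)\le1-\theta$.*

**Proof.** We work on $Q_k$, with constants independent of $\xi$. Put $\tau=(\xi\epsilon_FV_{k-1})^{1/2}$, so that $\epsilon_F\le\tau\le\xi V_{k-1}\le\xi$. By (2.7),
$$|e_{j+1}|+|e_j+s_j|\le C\tau|e_j|\qquad(j=k-1,k,k+1). \tag{2.11}$$
Define
$$\bar B=U(B_{k-1},s_{k-1},F(x_k)-F_{k-1}),\qquad\bar E=\bar B-A.$$
These matrices are determined by $\mathcal F_k$. By (2.2) and (2.11),
$$|B_k-\bar B|\le m+b|N_k|/|s_{k-1}|\le m+C\epsilon_F\tau\le C\xi\epsilon_F. \tag{2.12}$$
Also $|B_{j+1}-B_j|\le m+b(t_j+\eta_j)\le C\tau$ for $j=k-1,k$. Hence $B_{k-1}$ and $B_{k+1}$ are within $C\tau$ of $\bar B$. For small $\xi$, it follows that $|\bar E|\ge V_{k-1}/(2b)$ and $|\bar B|,|\bar B^{-1}|\le C$.

From (2.6) and (2.12),
$$\big|e_{k+1}-e_k+\bar B^{-1}(Ae_k+N_k)\big|\le C\xi\epsilon_F|e_k|.$$
On the other hand, (2.11) gives
$$\begin{aligned}|\bar Ee_{k+1}|&\le t_{k+1}|s_{k+1}|+|B_{k+1}-A||e_{k+1}+s_{k+1}|+|\bar B-B_{k+1}||e_{k+1}|\\&\le C\tau|e_{k+1}|\le C\tau^2|e_k|\le C\xi\epsilon_F|\bar E||e_k|.\end{aligned}$$
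Put $Z=\bar E\bar B^{-1}$. Since $|\bar E|\le C|Z|$ and $|e_k|\le C|F(x_k)|$, the last two displays yield
$$|ZN_k-(\bar E-ZA)e_k|\le C\xi\epsilon_F|Z||F(x_k)|.$$
Take the inner product with a leading left singular vector of $Z$ and divide by $|Z|>0$. We obtain $|g^TN_k-\alpha|\le C\xi\epsilon_F|F(x_k)|$, where the unit vector $g$ and the scalar $\alpha$ are determined by $\mathcal F_k$. It remains to choose $\xi$ with $C\xi\le\theta$. ∎

We can now state the first main result.

**Theorem 2.4.** *Assume the standard and least-change hypotheses, and let $r,\delta,\theta\in(0,1)$. There are $c,C>0$, depending only on $F,U,r,\delta,\theta$, for which the following is true. Let Iteration 2.1 have its matrices in $\mathcal A$ and satisfy (2.5), with*
$$|e_0|,\ |B_0-A|,\ \epsilon_F,\ \mu,\ m,\ r_A\le c.$$
*Let $S$ be the first $k<T$ at which the step is undefined or (1.3) fails, with $S=\infty$ if there is none. Put $L=c/(m+\epsilon_F^2)$.*

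*(a) Whatever the errors are, $S>L$.*

*Suppose in addition that $\psi_k(\theta\epsilon_F)\le1-\theta$ for all $k$ and that $\epsilon_A+\mu+m\le c\,\epsilon_F$. Then:*

*(b) $P(S\le k)\le Cke^{-L}$ for every $k\ge1$.*

*(c) For $k\ge C/\epsilon_F$ and $z\ge1$,*
$$P\big(k<\min\{S,T\}\ \text{ and }\ |B_k-A|>C(z\epsilon_F+a_k)\big)\le Ce^{-z}+Cke^{-L}.$$

**Remark 1.** In (b), the $M_k$ may be chosen by an adversary, and the sum of their norms may be exponentially large. With (2.7), the bound in (c) gives $|e_{k+1}|\le C(z\epsilon_F|e_k|+\epsilon_A|x_*|)$. This has the same form as the estimate for Newton's method with exact Jacobians.

**Remark 2.** The user can supply the randomness. If a value $\hat F$ has an arbitrary relative error of at most $\epsilon_F/3$, add to it a vector drawn uniformly from the ball of radius $\epsilon_F|\hat F|/2$. Then (ii) holds, and so does the condition on $\psi_k$, with $\theta$ depending only on $n$.

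**Remark 3.** Dennis and Walker give explicit constants, and they also allow updates that approximate a matrix other than $A$. We do not extend that case, and we make no claim for Schubert's sparse update.

**Proof.** The constants $C$ below do not depend on $c$, which is chosen last. Fix $\delta'\le\min\{\delta,\delta_1\}$ so small that, for small $c$, the middle term of (2.7) is at most $r|e_k|$ whenever $V_k\le\delta'$. Let $S'$ be the first $k<T$ with $V_k>\delta'$. Lemma 2.2 gives $S\ge S'$. We may assume that $V_0\le\delta'/8$.

Apply (2.9) with $v=\delta'/8$, and use (2.10). For $k<T$ with $k\le S'$,
$$V_k\le\delta'/8+Ck(m+\epsilon_F^2)+C(c^p+c).$$
For small $c$ this is at most $\delta'$ when $k\le L$. This proves (a).

For (b) and (c), we group the steps in threes. Let $I_i=0$ on $Q_{3i+1}$ and $I_i=1$ otherwise. Then $I_i$ is determined by $\mathcal F_{3i+4}$, and $P(I_i=1\mid\mathcal F_{3i+1})\ge\theta$ by Lemma 2.3. Fix $v\ge\epsilon_F/\xi$ and put
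$$H_i=h_{3i}+h_{3i+1}+h_{3i+2},\qquad d=\frac{\xi\epsilon_F}{2b},\qquad u_0=C(m+\epsilon_F^2/v).$$
We claim that, if $3i+2$ is regular and $3i+3<T$, then
$$V_{3i+3}\le\max\{V_{3i},2v\}+u_0+CH_i-dI_i. \tag{2.13}$$

Three applications of (2.9) give $V_{3i+3}\le\max\{V_{3i},v\}+u_0+CH_i$. This proves (2.13) when $I_i=0$. It also does so when $V_{3i}<v$, since $d\le v$, and when $H_i>\xi\epsilon_F$, since then $d\le H_i$. In the remaining case, $W=V_{3i}\ge v$, and one of the three numbers $t_j^2$ exceeds $\xi\epsilon_FW$. Using (2.8), (2.9) and $m\le\epsilon_F$, we get
$$V_{3i+3}^2\le(W-d)^2+C(\epsilon_F^2+mW+H_i^2).$$
Since $W-d\ge W/2$, taking square roots proves (2.13).

Now suppose that $u_0\le u\le\theta d/8$, and put $\lambda=\theta/(8u)$. Then $\lambda d\ge1$, so
$$E\big[e^{\lambda(2u-dI_i)}\mid\mathcal F_{3i+1}\big]\le e^{\theta/4}(1-\theta/2)\le e^{-\theta/4}.$$
Fix $J\ge1$ and $z_0>0$. By Markov's inequality and summation over $l$, outside an event of probability at most $(4/\theta)e^{-\lambda z_0}$ we have
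$$\sum_{i=l}^{J-1}(2u-dI_i)\le z_0\qquad(0\le l<J).$$
This is the usual exponential drift estimate; compare Hajek (1982). Outside that event, if $3J<T$ and $3J\le S'$, then iterating (2.13) and using (2.10) gives
$$V_{3J}\le2v+z_0+Ca_{3J}+\max_{0\le l<J}\big[(V_0+C|e_0|^p)2^{-pl}-(J-l)u\big]. \tag{2.14}$$

For (b), take $v=z_0=\delta'/8$ and $u=u_0$. These choices are allowed for small $c$, because $m+\epsilon_F^2\le2c\,\epsilon_F$. Then (2.14) gives $V_{3J}\le\delta'/2$, and (2.9) shows that $S'\notin\{3J,3J+1,3J+2\}$. The exceptional probability is at most $Ce^{-L}$. For $J=0$ the same conclusion holds surely. Summing over $J\le k/3$ gives $P(S'\le k)\le Cke^{-L}$.

For (c), take $u=\theta d/8$, $z_0=zd$ and $v=C_1\epsilon_F$. Here $C_1\ge1/\xi$ is chosen so large that $u_0\le u$ for small $c$. Then $\lambda z_0=z$. Let $J=\lfloor k/3\rfloor$, and suppose that $k<\min\{S',T\}$.

If $k$ is at least a sufficiently large multiple of $1/\epsilon_F$, then the bracket in (2.14) is negative for $l\le J/2$. For $l>J/2$ it is at most $C2^{-pJ/2}\le C\epsilon_F$. Hence $V_{3J}\le C(z\epsilon_F+a_{3J})$. At most two applications of (2.9) now give $V_k\le C(z\epsilon_F+a_k)$. Adding $P(S'\le k)$ to the exceptional probability proves (c). ∎

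## 3. Broyden's method without a time limit

We now specialize to Broyden's update. We no longer try to keep $B_k$ near $A$. Instead, we show that a step which increases the residual greatly is paid for by an increase in the determinant.

We assume backward stable arithmetic: for a fixed constant $\phi$,
$$|\Delta_k|\le\phi\epsilon_A|B_k|,\qquad|M_k|\le\phi\epsilon_A\big(|B_{k-1}|+|B_k-M_k|\big). \tag{3.1}$$
The parameters $\epsilon_F,r_A\ge0$, $\omega>0$ and $\sigma\in(0,1/4]$ are required to satisfy
$$\epsilon_FK(A)+r_A<\omega\le\frac1{100},\qquad \omega^2\log\Lambda\le\frac1{100},\quad\text{where }\Lambda=\frac{K(A)}{\sigma\omega}. \tag{3.2}$$
For $\omega=1/100$, the second requirement holds whenever $\sigma\ge10^{-41}K(A)$.

Define
$$w_k=\frac{(B_k+\Delta_k)^{-T}s_k}{|s_k|^2},\qquad q_k=1+w_k^TF_{k+1},\qquad\pi_{k+1}=\frac{|q_k|}{|w_k||F_{k+1}|},$$
and put $Y_{k+1}=\max\{1,\sigma/\pi_{k+1}\}$. The number $q_k$ is the Sherman–Morrison denominator of the update. The number $\pi_{k+1}$ is small only when $q_k$ suffers severe cancellation.

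It is convenient to normalize by $A$. In this section, let
$$f_k=A^{-1}F_k,\qquad G_k=A^{-1}(B_k+\Delta_k),\qquad V_k=\|G_k-I\|,\qquad t_k=\frac{|(G_k-I)s_k|}{|s_k|}.$$
Then $G_ks_k=-f_k$. The exact Broyden update of $G_k$ is
$$\tilde G_{k+1}=G_k+f_{k+1}s_k^T/|s_k|^2,\qquad\text{and}\qquad\det\tilde G_{k+1}=q_k\det G_k.$$
We have $|w_k||F_{k+1}|\le|q_k|Y_{k+1}/\sigma$ when $q_k\ne0$. Since $1\le|q_k|+|w_k||F_{k+1}|$ and $w_k^TF_k=-1$, it follows that
$$\frac1{|q_k|}\le\frac{2Y_{k+1}}\sigma,\qquad\frac{|f_{k+1}|}{|q_k||f_k|}\le\frac{K(A)Y_{k+1}}\sigma. \tag{3.3}$$

Put $\nu_k=f_k-e_k$. By (1.2), (ii) and (3.2), there is $\rho_0>0$ such that the closed ball of radius $\rho_0$ about $x_*$ lies in $\Omega$ and
$$|\nu_k|\le(\omega-r_A)|e_k|\qquad\text{if }k<T\text{ and }|e_k|\le\rho_0. \tag{3.4}$$

Neither of the next two lemmas needs $G_k$ to be near $I$.

**Lemma 3.1.** *Suppose that $\epsilon_A\le1/100$, $k<T$, $|e_k|\le\rho_0$, and $G_k$ is nonsingular. Then $|e_{k+1}|\le1.04(t_k+\omega)|s_k|$. If also $k+1<T$ and $|e_{k+1}|\le\rho_0$, then*
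$$|f_{k+1}|\le1.1(t_k+\omega)|s_k|,\qquad\|\tilde G_{k+1}-I\|^2\le V_k^2-\tfrac23t_k^2+1.9\,\omega^2.$$

**Proof.** By (3.4), $|e_k|\le|f_k|/0.99\le1.02(1+t_k)|s_k|$. Also
$$e_k+s_k=-(G_k-I)s_k-\nu_k.$$
By (i), the vector $\zeta=e_{k+1}-e_k-s_k$ satisfies $|\zeta|\le r_A|e_k|+0.01|e_k+s_k|$. Therefore
$$|\zeta|+|\nu_k|\le1.01\,\omega|e_k|+0.01\,t_k|s_k|\le(1.04\,\omega+0.03\,t_k)|s_k|.$$
The bound on $e_{k+1}$ follows, and (3.4) then gives the bound on $f_{k+1}$.

The secant error $f_{k+1}-f_k-s_k=\zeta-\nu_k+\nu_{k+1}$ has norm at most $(1.1\,\omega+0.1\,t_k)|s_k|$. Since $(1.1\,\omega+0.1\,t_k)^2\le1.9\,\omega^2+t_k^2/3$, identity (2.4) finishes the proof. ∎

Put $D_k=1/|\det G_k|$. Let $\chi_k=1$ if $\max\{t_k,t_{k+1}\}>1/2$, and let $\chi_k=0$ otherwise.

**Lemma 3.2.** *Assume all the hypotheses of Lemma 3.1, and suppose that $q_k\ne0$ and*
$$|\tilde G_{k+1}^{-1}G_{k+1}-I|\le1/(100n). \tag{3.5}$$
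*Then $G_{k+1}$ is nonsingular, and*
$$D_{k+1}\le2.2\,\Lambda^{\chi_k}Y_{k+1}D_k,\qquad D_{k+1}|f_{k+1}|\le5(t_k+\omega)\Lambda^{\chi_k}Y_{k+1}D_k|f_k|.$$

**Proof.** By (3.5), $|\det G_{k+1}|\ge0.99|\det\tilde G_{k+1}|$. Thus $D_{k+1}\le D_k/(0.99|q_k|)$. If $\chi_k=1$, both claims now follow from (3.3).

If $\chi_k=0$, then $|f_j|\ge|s_j|/2$ for $j=k,k+1$. By Lemma 3.1, both $|f_{k+1}|/|f_k|$ and $|s_{k+1}|/|s_k|$ are at most $2.2(t_k+\omega)\le1.122$. Taking determinants in $G_k=\tilde G_{k+1}+G_{k+1}s_{k+1}s_k^T/|s_k|^2$ gives
$$\frac1{|q_k|}=\left|1+\frac{s_k^T\tilde G_{k+1}^{-1}G_{k+1}s_{k+1}}{|s_k|^2}\right|\le1+1.01\cdot1.122<2.14.$$
Hence $D_{k+1}\le2.2D_k$. The second claim follows because $2.2^2<5$. ∎

Our second main result combines these lemmas. Using a matrix potential to show that most steps are good goes back to Moré and Trangenstein (1976) and, with determinants, to the analysis of BFGS; see Byrd and Nocedal (1989). Here the quantity $D_k|f_k|$ also controls the damage done by the other steps, without a line search.

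**Theorem 3.3.** *Assume the standard hypothesis and (3.2). Let $B_0$ be any nonsingular matrix, and let $\beta\in(0,1]$. There are $\rho,C>0$, independent of $\epsilon_A$ and of the individual errors, for which the following is true.*

*Suppose that $|e_0|\le\rho$, and that $x_*\ne0$ or $\epsilon_A=0$. Then Iteration 2.1, with Broyden's update and errors obeying (3.1), is well defined and satisfies*
$$|e_{k+1}|\le C(25\omega)^{k+1}|e_0|,\qquad\epsilon_AK(B_k+\Delta_k)\le C|e_0| \tag{3.6}$$
*for $k<T$, up to but excluding the first $k$ at which the following fails:*

- *(iii′)* $\ Y_1\cdots Y_k\le\beta^{-2}(1.21)^k$.

**Remark 4.** Unlike (iii), condition (iii′) does not restrict the sum of the errors. It holds whenever all $\pi_j\ge\sigma$, and Corollary 3.4 removes it.

**Remark 5.** The thresholds in (3.2) and the rate $25\omega\le1/4$ do not depend on $n$ or $B_0$. The constants $\rho$ and $C$ depend on $F$, $B_0$, $\phi$, $\beta$ and the parameters in (3.2), and the radius given by the proof can be very small.

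**Proof.** Call $k$ admissible if $k<T$ and (iii′) holds at $0,\dots,k$. Constants will be independent of $k$, $\epsilon_A$ and $\rho$. By (i) and the assumption on $x_*$,
$$\epsilon_A\le C|e_k|\qquad(k<T). \tag{3.7}$$
We may assume that $T>0$. For small $\rho$, (3.7) at $k=0$ gives $\epsilon_A\le1/100$, $\phi\epsilon_A\le1/2$, and $V_0,D_0\le C$.

We prove by induction on admissible $k$ that $G_0,\dots,G_k$ are nonsingular, that $|e_0|,\dots,|e_k|\le\rho_0$, and that for every $j<k$ Lemma 3.2 applies and
$$V_{j+1}^2\le V_j^2-\tfrac23t_j^2+2\omega^2. \tag{3.8}$$
This is true for $k=0$. Assume it for $k$.

Summing (3.8) and using $t_k\le V_k$, we obtain
$$V_k^2\le V_0^2+2\omega^2k,\qquad\sum_{j\le k}t_j^2\le\tfrac32V_0^2+3\omega^2k.$$
Each $t_j>1/2$ accounts for at most two nonzero $\chi_i$. Thus $\sum_{j<k}\chi_j\le12V_0^2+24\omega^2k$. By (3.2), $\Lambda^{24\omega^2}\le e^{0.24}<1.28$, so
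$$\prod_{j<k}\Lambda^{\chi_j}\le C(1.28)^k.$$
For $k\ge1$, the arithmetic–geometric mean and Cauchy–Schwarz inequalities give
$$\prod_{j<k}(t_j+\omega)\le\Big[\omega+\Big(3\omega^2+\frac{3V_0^2}{2k}\Big)^{1/2}\Big]^k\le C(2.8\,\omega)^k,$$
because $1+\sqrt3<2.8$. Lemma 3.2 and (iii′) now yield
$$D_k\le C(2.82)^kY_1\cdots Y_k\le C(3.5)^k,\qquad D_k|f_k|\le C(22\omega)^k|e_0|. \tag{3.9}$$

Every nonsingular $G$ satisfies $|G^{-1}|\le|G|^{n-1}/|\det G|$, and $|G_k|\le C(k+1)^{1/2}$. By Lemma 3.1,
$$|e_{k+1}|\le1.04(V_k+\omega)|G_k|^{n-1}D_k|f_k|\le C(k+1)^{n/2}(22\omega)^k|e_0|.$$
This gives the first part of (3.6). For small $\rho$, it also gives $|e_{k+1}|\le\rho_0$. The same estimate at the preceding index (trivial for $k=0$), together with (3.7), shows that
$$\epsilon_A\le C4^{-k}|e_0|. \tag{3.10}$$
Since $K(G_k)\le C(k+1)^{n/2}(3.5)^k$, the second part of (3.6) follows.

Now suppose that $k+1$ is admissible. Then $q_k\ne0$, and Lemma 3.1 gives $\|\tilde G_{k+1}\|\le C(k+1)^{1/2}$. By (3.3), the first inequality in (3.9), and (iii′) at $k+1$,
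$$|\tilde G_{k+1}^{-1}|\le C(k+1)^{(n-1)/2}(3.5)^k.$$
The update formula shows that
$$G_{k+1}-\tilde G_{k+1}=A^{-1}\big[M_{k+1}+\Delta_{k+1}-\Delta_k(I-s_ks_k^T/|s_k|^2)\big].$$
By (3.1), this matrix has norm at most $C\epsilon_A(k+1)^{1/2}$. Hence, by (3.10), both the left side of (3.5) and $V_{k+1}^2-\|\tilde G_{k+1}-I\|^2$ are at most
$$C(k+1)^n(7/8)^k|e_0|\le C\rho.$$
Choose $\rho$ so that this is at most $\min\{1/(100n),\omega^2/10\}$. Then (3.5) holds, and Lemma 3.1 gives (3.8) for $j=k$. The induction is complete. ∎

Condition (iii′) can be enforced with one additional linear solve per step and no additional evaluation of $F$.

**Safeguard.** For $k\ge1$, let $\hat F$ be the value returned at $x_k$. Compute $\hat w=(B_{k-1}+\Delta')^{-T}s_{k-1}/|s_{k-1}|^2$, where the backward error satisfies $|\Delta'|\le\phi\epsilon_A|B_{k-1}|$. Then use
$$F_k=\hat F\pm4\sigma|\hat F|\,\hat w/|\hat w|,$$
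with the sign of $1+\hat w^T\hat F$, taking $+$ if this number is zero.

The perturbation is counted as part of $N_k$. Thus (ii) holds if $\hat F$ has relative error at most $\epsilon_F-5\sigma$.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, with $\rho$ small enough, the iteration is well defined and satisfies (3.6) for all $k<T$:*

*(a) surely, if the safeguard is used;*

*(b) with probability at least $1-\beta$, without the safeguard, if $\psi_k(h)\le h/(20\sigma)$ for all $k\ge1$ and $h>0$.*

**Proof.** (a) Suppose that $k-1$ is admissible and $k<T$. Since $|F_k|\le2|\hat F|$,
$$|1+\hat w^TF_k|\ge4\sigma|\hat w||\hat F|\ge2\sigma|\hat w||F_k|.$$
By the second part of (3.6), for small $\rho$ the vector $\hat w$ exists and $|\hat w-w_{k-1}|\le\frac\sigma2|\hat w|$. Hence
$$|q_{k-1}|\ge\tfrac32\sigma|\hat w||F_k|\ge\sigma|w_{k-1}||F_k|.$$
So $Y_k=1$, and by induction (iii′) never fails before $T$.

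(b) Set $Y_k=1$ for $k\ge T$, and also after the first failure of (iii′). The vector $w_{k-1}$ is determined by $\mathcal F_k$, and $|F_k|\le2|F(x_k)|$ for $k<T$. Therefore, for $z\ge1$,
$$P(Y_k>z^2\mid\mathcal F_k)\le\psi_k(2\sigma z^{-2})\le0.1z^{-2}.$$
Integration gives $E[Y_k^{1/2}\mid\mathcal F_k]\le1.1$. Thus $(1.1)^{-k}(Y_1\cdots Y_k)^{1/2}$ is a nonnegative supermartingale starting at 1. By the maximal inequality, it ever exceeds $1/\beta$ with probability at most $\beta$. ∎

The hypothesis in (b) needs very little randomness. It holds if $N_k$ is an arbitrary error plus an independent vector distributed uniformly on a cube of half-width at least $20\sqrt n\,\sigma|F(x_k)|$. To see this, condition on everything except the coordinate in which $g$ is largest in modulus.

As an illustration, take $\omega=1/100$, $r_A=1/200$ and $\epsilon_FK(A)<1/200$. While (ii) holds, the safeguarded method improves at the r-linear rate $1/4$ until its relative error is below $200\epsilon_A$. For $x_*\ne0$ and $\epsilon_A>0$, this takes $O(\log(1/\epsilon_A))$ steps. Neither the starting radius nor the relative accuracy required of the residuals changes as $\epsilon_A\to0$. If $\epsilon_A=0$, the iterates converge to $x_*$.

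## 4. Examples of breakdown

Both examples use Broyden's update and $F(x)=x-x_*$ in $\mathbb R^2$, with $\Delta_k=\Gamma_k=0$. They can be scaled so that $x_0$ is arbitrarily near $x_*$. Let $\mathbf i,\mathbf j$ be the coordinate vectors, and let $h=1/J$ for an integer $J\ge64$.

**Example 4.1 (update errors only).** Take $N_k=0$, $B_0=\operatorname{diag}(1+h,1)$, $M_k=\operatorname{diag}(h,-h)$, and $e_0\ne0$ parallel to $\mathbf i$. By induction,
$$e_{k+1}=\frac h{1+h}e_k,\qquad B_k=\operatorname{diag}(1+h,\,1-kh).$$
Thus $B_J$ is singular, and update errors of size $m=h$ cause breakdown in $1/m$ steps.

Here $\pi_k=1/h$. Taking $x_*=0$, $\epsilon_A=h$ and $\phi=1$ therefore shows that the assumption "$x_*\ne0$ or $\epsilon_A=0$" in Theorem 3.3 is needed.

**Example 4.2 (function errors only).** Take $M_k=0$ and $B_0=I=A$. We prescribe the values $F_k$ first and locate $x_*$ afterwards.

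If $s_k=\alpha u$, then returning $F_{k+1}=\alpha\kappa|u|^2B_kv$ gives
$$B_{k+1}=B_k(I+\kappa vu^T),\qquad s_{k+1}=-\frac{\alpha\kappa|u|^2}{1+\kappa u^Tv}\,v.$$
Call this the move $(u\to v;\kappa)$. Start with $F_0=-\mathbf i$. For a small $\lambda>0$, repeat the cycle
$$(\mathbf i\to\mathbf i+h\mathbf j;\ \lambda),\qquad(\mathbf i+h\mathbf j\to\mathbf i;\ h),\qquad\big(\mathbf i\to\mathbf i;\ -\tfrac h{1+h}\big)$$
$3J^2$ times. Then make the move $(\mathbf i\to v;\lambda)$, where $v$ is a unit vector still to be chosen. There are $\ell=9J^2+1$ moves in all.

In the limit $\lambda\to0$, one cycle changes the matrix as follows:
$$\begin{pmatrix}1&a\\0&1\end{pmatrix}\to\begin{pmatrix}1&a\\0&1\end{pmatrix}\to\begin{pmatrix}1+h&a+h^2\\0&1\end{pmatrix}\to\begin{pmatrix}1&a+h^2\\0&1\end{pmatrix}.$$
Hence $B_\ell\to I+3\mathbf i\mathbf j^T$, uniformly in $v$. Since $0\le a\le3$, inspection of the moves shows that, for small $\lambda$ and all $k<\ell$,
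$$|(B_k-I)s_k|\le4h|s_k|,\qquad|F_{k+1}|\le4h|s_k|,\qquad|B_k^{-1}|\le4. \tag{4.1}$$
In particular, $|s_k|\le2|F_k|$ and $|F_{k+1}|\le|F_k|/2$.

Put $x_*=x_\ell-F_\ell$, so that $N_\ell=0$. We have
$$N_k-N_{k+1}=-(B_k-I)s_k-F_{k+1}.$$
Summation gives $|N_k|\le32h|F_k|$, and therefore $|N_k|\le64h|F(x_k)|$. So (ii) holds with $\epsilon_F=64h$.

Finally, take $N_{\ell+1}=0$. Then $y_\ell=s_\ell$, and
$$\det B_{\ell+1}/\det B_\ell=v^TB_\ell^{-1}v.$$
This is continuous in $v$. For small $\lambda$, it is near $1$ at $v=\mathbf i$ and near $-1/2$ at $v=(\mathbf i+\mathbf j)/\sqrt2$. Some $v$ therefore makes $B_{\ell+1}$ singular. Thus arbitrarily small relative errors can cause breakdown in $O(\epsilon_F^{-2})$ steps, on a linear problem, starting from the exact Jacobian.

We draw four conclusions.

1. The order $1/(m+\epsilon_F^2)$ in Theorem 2.4(a) is optimal, and part (b) is false without randomness.
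2. The exponent in Theorem 2.4(b) is optimal up to a constant factor. At each step, let the noise follow the shorter of the two examples with probability $1/2$. Otherwise, and at all steps after the first deviation, draw it uniformly from the disc allowed by (ii). Then $\psi_k(\epsilon_F/4)\le3/4$, while $P(S\le k)\ge2^{-k-1}$ for some $k\le C/(m+\epsilon_F^2)$.
3. Condition (iii′) cannot simply be deleted from Theorem 3.3, however small $\epsilon_F>0$ is.
4. The r-linear estimate in Theorem 3.3 cannot be replaced by a decrease at every step. In Example 4.2, choose $v$ parallel to $-3\mathbf i+\mathbf j$ instead. By (4.1), $\pi_k\ge1$ for $1\le k\le\ell$. Yet $|e_{\ell+1}|/|e_\ell|=|(B_\ell-I)v|/|B_\ell v|\to3$ as $\lambda\to0$.
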